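# Rule Budgets for Repairing General Game Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

To repair a description in the Game Description Language (GDL) automatically, one must first decide how many new rules may be added. He et al. (2025) gave two sufficient budgets for ground descriptions in restricted form, and we study how far they can be lowered. Let the game have $r$ players, $b$ base propositions and $\ell$ moves in total.

Their first budget, $(b+2)r$, restores well-formedness if the initial state is non-terminal and each player has two moves and a winning terminal state. We show that the optimal budget is $\Theta(b+r)$ for every horizon $n\ge2$. For horizon one, we prove a lower bound of $\Omega(br/\log r)$, provided $b\ge 68\lceil\log r\rceil^3$, and an upper bound of $O(r+br\log\log r/\log r)$.

Their second budget applies to temporal requirements that impose horizon $n$ and include $K\geq1$ negative formulas. We lower it to $(nK+1)\ell+nKb$, which removes a factor $r+1$ from its second term. This is optimal up to a factor $1+o(1)$ when $n\to\infty$, $b/\log(nK)\to\infty$, $r=o(b+\ell)$ and there are at least $K$ joint actions.

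## 1 Introduction

GDL is the language in which general game-playing systems receive the rules of a game (Genesereth and Thielscher 2014). A description can be syntactically valid and still define a game that never ends, leaves a player without a move, or cannot be won. Descriptions without these faults are called *well-formed*.

He, Mittelmann, Murano, Saffidine and Thielscher (2025) introduced the problem of repairing faulty descriptions. A repair edits the rules for legal moves and state updates until given formulas of Game Temporal Logic (GTL) are satisfied and others are violated. The input includes a *rule budget*, which limits the number of new rules. With too small a budget, a repairable game is reported as unrepairable. A large budget is expensive, since their Answer Set Programming encoding guesses a head and a body for every rule that might be added.

He et al. therefore proved that two budgets are sufficient, one for well-formedness and one for arbitrary GTL requirements with a bounded horizon. They gave no lower bounds. We improve both budgets and prove lower bounds that match or nearly match the improvements. In the table, $r$, $b$ and $\ell$ count players, base propositions and moves, $K$ is the number of formulas to be violated (or 1 if there are none), and logarithms are binary.

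| Requirement | He et al. | Sufficient | Necessary in the worst case |
|---|---|---|---|
| well-formed, horizon $n\ge2$ | $(b+2)r$ | $3b+5r$ | $b+r$ |
| well-formed, horizon 1 | $(b+2)r$ | $2r+\frac{br\log\log r}{\log r}$ | $\frac{br}{8\lceil\log r\rceil}$ |
| GTL, horizon $n$ | $(n+1)K\ell+nKb(r+1)$ | $(nK+1)\ell+nKb$ | $(1-\varepsilon)K\big(n(\ell-r)+(n-1)b\big)$ |

The first two rows assume, as He et al. do, a non-terminal initial state and, for each player, at least two moves and a winning terminal state. In the second row, the upper bound is for large $r$, and the lower bound is for $r\ge2$ and $b\ge68\lceil\log r\rceil^3$. The lower bound in the third row needs $n\ge2$, at least $K$ joint actions, and $nK$ and $b/\log(nK)$ large in terms of $\varepsilon$.

The horizon thus has a sharp effect. For large $b=r$, one-step repairs can need $\Omega(r^2/\log r)$ rules, while $8r$ rules always suffice for two steps. The one-step lower bound is our main result. The repair is free to choose which joint actions lead to which outcome, and it has exponentially many joint actions to spare. We show that this freedom saves at most a logarithmic factor, and that it always saves nearly that much. A factor of $O(\log\log r)$ remains between these two bounds.

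**Related work.** The closest results are Theorems 2 and 3 of He et al. (2025). Our upper bound for GTL keeps their idea of retaining one witness play per negative formula and changes how these plays are turned into rules. For the repair of planning domains, see Gragera et al. (2023).

The rules for one atom form a formula in disjunctive normal form (DNF). We bound their number through true points of which no two satisfy a common term, a standard method (Čepek, Kučera and Savický 2012; Hellerstein and Kletenik 2013). In that literature the Boolean function is given. In our horizon-one problem only the *range* of a map is given. Generating a prescribed range by shallow circuits was studied by Beyersdorff et al. (2013), with a focus on outputs that read few inputs rather than on the number of terms.

We also borrow several tools. One term can select any subset of the unit vectors, as in Gimpel's (1965) reduction. We test for unit vectors with a sequential counter (Sinz 2005). Our hard winning states form a cover-free family (Kautz and Singleton 1964; Erdős, Frankl and Füredi 1985), and Lemma 1 uses halving in the spirit of Littlestone (1988). Theorem 6 exploits the fact that a few false points can force many terms, familiar from the DNF exception problem (Mubayi, Turán and Zhao 2006).

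**Outline.** Section 2 recalls the repair problem. Section 3 treats well-formedness, Section 4 treats GTL requirements, and Section 5 concludes. Results that are only sketched in the text are proved in full in the Appendix.

## 2 Preliminaries

We follow He et al. (2025) and consider only ground game descriptions (GDs) in their *restricted form*.

### 2.1 Game Description Language

A GD has $r$ players, a set $\beta$ of $b$ base propositions, and a move domain $\gamma(p)$ for each player $p$. We put $\ell=\sum_p|\gamma(p)|$. A *state* is a subset of $\beta$, and a *joint action* picks one move for each player. There are three kinds of rules.

- A **legal rule** has a head $legal(p,a)$ with $a\in\gamma(p)$. Its body is a set of literals $true(f)$ and $not\ true(f)$.
- A **next rule** has a head $next(f)$ with $f\in\beta$. Its body may also contain literals $does(p,a)$ and $not\ does(p,a)$.
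- The **remaining rules** $G_R$ do not mention $legal$, $next$ or $does$. They fix the players, $\beta$, $\gamma$ and the initial state $S_0$. They also fix the truth of $terminal$, $goal(p,v)$ and auxiliary atoms in every state.

A rule *fires* when its body holds. A move is legal in $S$ if a legal rule for it fires in $S$. The successor of $S$ under a joint action consists of all $f$ for which a rule with head $next(f)$ fires. A state is *non-playable* if it is not terminal and some player has no legal move in it. It is *winning* for $p$ if it is terminal and satisfies $goal(p,100)$.

A *play* is a maximal sequence of states that starts in $S_0$ and in which each later state arises from a non-terminal predecessor by a legal joint action. A GD is **$n$-well-formed** if every play reaches a terminal state within $n$ steps and each player has a play that ends in one of its winning states.

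We abbreviate by $is(S)$ the body that holds exactly in state $S$:
$$is(S)=\{true(f)\mid f\in S\}\cup\{not\ true(f)\mid f\in\beta\setminus S\}.$$
A *subcube* of $\{0,1\}^d$ is a set obtained by fixing some coordinates. When each player has at most two legal moves, we call them 0 and 1 and identify the legal joint actions with a cube $\{0,1\}^d$. In a fixed state, a next rule then fires on a subcube or on the empty set. Conversely, every subcube is described by a set of $does$ literals.

### 2.2 Game Temporal Logic

GTL formulas (Thielscher and Voigt 2010) are built with Boolean connectives and the operator $\bigcirc$ from atoms that are evaluated in a state, such as $true(f)$, $legal(p,a)$ and $terminal$. The formula $\bigcirc\varphi$ holds at a position of a play if that position is the last one or $\varphi$ holds at the following one. We write $G\models_t\varphi$ if $\varphi$ holds at the start of every play of $G$. The usual definition truncates plays at the nesting depth of $\bigcirc$ in $\varphi$, which gives the same relation.

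Let $\psi_{end}(0)=terminal$ and $\psi_{end}(n)=terminal\vee\bigcirc\psi_{end}(n-1)$. If $G\models_t\psi_{end}(n)$, then every play has at most $n$ steps. The formula holds on every play that terminates within $n$ steps.

### 2.3 The Repair Problem

The input to a repair is a GD $G=G_L\cup G_N\cup G_E\cup G_R$. Here $G_L$ and $G_N$ are the existing legal and next rules, and $G_E$ is a list of empty rules. We call $|G_E|$ the **budget**. A repair may delete an existing legal or next rule, or rewrite it into any rule of the same kind. It may turn an empty rule into a rule of either kind. It leaves $G_R$ unchanged.

**Definition 1.** A *completion* of $G$ consists of $G_R$ and a finite set of legal and next rules. Its *size* is the number of these legal and next rules.

As He et al. observe, a completion with $s$ legal rules and $t$ next rules can be obtained by a repair whenever
$$s\le|G_L|+|G_E|,\qquad t\le|G_N|+|G_E|,\qquad s+t\le|G_L|+|G_N|+|G_E|.$$
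Conversely, the result of any repair satisfies these inequalities. Hence an upper bound on the size of a suitable completion is a sufficient budget. A lower bound on that size is a lower bound on $|G_L|+|G_N|+|G_E|$, and so on the budget when $G_L=G_N=\emptyset$.

A *repair task* adds two sets $\Phi^+$ and $\Phi^-$ of GTL formulas. A completion $G'$ *meets* the task if $G'\models_t\varphi$ for all $\varphi\in\Phi^+$ and $G'\not\models_t\varphi$ for all $\varphi\in\Phi^-$. Tasks also carry a cost function, which does not affect solvability and which we omit.

**Definition 2.** A GD is *admissible* if $S_0$ is not terminal and every player has at least two moves and at least one winning state. The winning states need not be reachable.

**Theorem 1** (He et al. 2025, Theorems 2 and 3).

(a) *Every admissible GD has a 1-well-formed completion of size at most $(b+2)r$.*

(b) *Let $\psi_{end}(n)\in\Phi^+$ and $K=\max(1,|\Phi^-|)$. If the task is solvable with some budget, then it is solvable with budget $(n+1)K\ell+nKb(r+1)$.*

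## 3 Budgets for Well-Formedness

**Definition 3.** $W_n(b,r)$ is the least number such that every admissible GD with $b$ base propositions and $r$ players has an $n$-well-formed completion of at most that size.

By Section 2.3, $W_n(b,r)$ is the optimal budget for these games. Theorem 1(a) gives $W_n(b,r)\le(b+2)r$ for all $n\ge1$. Throughout this section, $T_i$ denotes a winning state of player $p_i$.

**Example 1.** Give each player the legal moves 0 and 1, and let $e_i$ be the joint action in which only $p_i$ plays 1. For each $f\in\beta$, take the single rule
$$next(f)\ \text{:-}\ is(S_0),\ \{does(p_i,0)\mid f\notin T_i\}.$$
Then $e_i$ leads to $T_i$, so $b$ next rules let every player win. The difficulty lies in the other $2^r-r$ joint actions. They lead to intersections of winning states, which need not be terminal.

### 3.1 Horizon Two and Above

With a second step, unintended outcomes can be marked and redirected.

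**Theorem 2.** *For all $b,r\ge1$ and $n\ge2$,*
$$b+r\ \le\ W_n(b,r)\ \le\ 3b+5r.$$

*Proof (Sketch).* Half of the players encode a unit vector as in Example 1. The other half supply its partial sums, so that $O(r)$ rules can detect every unintended joint action. After such an action, one fixed base proposition receives the value opposite to its initial one. At most $b$ further rules send all states marked in this way to $T_1$. For the lower bound, let $\beta$ be the only terminal state. ∎

### 3.2 A Lower Bound for Horizon One

With one step, every legal joint action must lead directly to a terminal state.

**Theorem 3.** *Let $r\ge2$, $L=\lceil\log r\rceil$ and $b\ge68L^3$. Then*
$$W_1(b,r)\ \ge\ \frac{br}{8L}.$$

A one-step game colours the cube of joint actions by their outcomes, and the repair chooses this colouring. The following lemma holds for every choice, and its bound does not depend on the dimension.

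**Lemma 1.** *Let $F:\{0,1\}^d\to\{1,\dots,r\}$ be onto. There are points $x_1,\dots,x_r$ and sets of colours $B_1,\dots,B_r$ such that:*

1. *$F(x_i)=i$, $i\notin B_i$ and $|B_i|\le\log r$ for all $i$;*
2. *for $i\ne j$, every subcube that contains $x_i$ and $x_j$ contains a point whose colour is in $B_i\cup B_j$.*

*Proof.* We prove a more general claim by induction on the dimension of a subcube $Q$. For every nonempty $I\subseteq F(Q)$, there are points $x_i\in Q$ and sets $B_i$, for $i\in I$, that satisfy both conditions with $\log|I|$ in place of $\log r$. The colours in $B_i$ may lie outside $I$.

If $I=\{i\}$, take any point of colour $i$ in $Q$ and let $B_i=\emptyset$. This covers dimension zero.

Otherwise, split $Q$ along a free coordinate $t$ into halves $Q_0$ and $Q_1$. Every colour of $I$ occurs in at least one half. We can therefore name the halves so that $I_0=I\cap F(Q_0)$ has at least $|I|/2$ elements. Let $I_1=I\setminus I_0$. The colours in $I_1$ occur in $Q_1$ and do not occur in $Q_0$.

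Apply the induction hypothesis to $(Q_0,I_0)$ and, if $I_1\ne\emptyset$, to $(Q_1,I_1)$. For each $i\in I_1$, let $x_i'\in Q_0$ be obtained from $x_i$ by flipping coordinate $t$, and add $F(x_i')$ to $B_i$. The added colour is not $i$, because $i$ does not occur in $Q_0$. The enlarged set has at most $\log|I_1|+1\le\log|I|$ elements. So condition 1 holds.

For two colours in $I_0$, or two in $I_1$, condition 2 is inherited. Let $i\in I_1$ and $j\in I_0$. The points $x_i$ and $x_j$ differ at $t$, so $t$ is free in any subcube containing both. That subcube therefore contains $x_i'$, whose colour is in $B_i$. ∎

*Proof of Theorem 3.* We choose winning states of which none is largely covered by $L$ others, and then apply Lemma 1.

(Winning states) Let $q=4L$ and $w=\lfloor b/q\rfloor$, so that $w\ge17L^2$. Fix $w$ disjoint blocks of $q$ base propositions. Form each of $T_1,\dots,T_r$ by choosing one proposition from every block, uniformly and independently. For $i\neq j$, the number $|T_i\cap T_j|$ is binomial with mean $\mu=w/q\ge17L/4$. By the Chernoff bound,
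$$\Pr\big[|T_i\cap T_j|\ge2\mu\big]\le e^{-\mu/3}\le e^{-17L/12}<4^{-L}\le r^{-2}.$$
A union bound over all pairs gives a choice with
$$|T_i|=w\quad\text{and}\quad|T_i\cap T_j|<\frac{w}{2L}\quad\text{for all }i\ne j.\tag{1}$$
In particular, these states are distinct and nonempty.

(The game) Let $S_0=\emptyset$ and give each player the move domain $\{0,1\}$. The terminal states are exactly $T_1,\dots,T_r$. In $T_i$, player $p_i$ has goal value 100 and all others have 0. This is expressed in $G_R$ by rules with bodies $is(T_i)$. The GD is admissible.

(Counting rules) Take any 1-well-formed completion. Every player has a legal move in $S_0$, so there are at least $r$ legal rules, and the legal joint actions in $S_0$ form a cube $\{0,1\}^d$. Each of its points $x$ leads to a terminal state $T_{F(x)}$. The map $F$ is onto, since $T_i$ is the only winning state of $p_i$.

Take $x_i$ and $B_i$ from Lemma 1, and put
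$$P_i=T_i\setminus\bigcup_{c\in B_i}T_c .$$
By (1) and condition 1 of the lemma, $|P_i|\ge w-L\cdot w/(2L)=w/2$.

For each pair $(i,f)$ with $f\in P_i$, choose a rule with head $next(f)$ that fires in $S_0$ under $x_i$. One exists because $f\in T_i$.

Suppose that the same rule is chosen for $(i,f)$ and $(j,f)$ with $i\ne j$. It fires on a subcube containing $x_i$ and $x_j$, and hence at a point of some colour $c\in B_i\cup B_j$. Then $f\in T_c$, which contradicts $f\in P_i\cap P_j$.

The chosen rules are therefore all distinct, and the size of the completion is at least
$$r+\sum_{i=1}^r|P_i|\ \ge\ r+\frac r2\Big(\frac b{4L}-1\Big)\ \ge\ \frac{br}{8L}.\qquad∎$$

### 3.3 A Nearly Matching Upper Bound

The logarithm in Theorem 3 is not an artefact of the proof.

**Theorem 4.** *For all sufficiently large $r$ and all $b\ge1$,*
$$W_1(b,r)\ \le\ 2r+\frac{br\log\log r}{\log r}.$$

*Proof (Sketch).* Encode the outcome by a few address bits and $k\approx\log r/\log\log r$ unit vectors, each of length $m\approx\log r$. If the $j$-th vector is the first one that is not a unit vector, the game moves to a default winning state $T_{h_j}$. The indices $h_j$ are chosen at random.

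If $f\in T_{h_j}$ for some $j$, then rules for $f$ may ignore errors in the $j$-th vector. As in Example 1, one rule then handles $m$ outcomes, and $O(r/m)$ rules suffice. Otherwise we spend at most two rules per winning state that contains $f$. If a fraction $\rho$ of these states contain $f$, this case has probability $(1-\rho)^k$, so its expected cost is at most $2r\rho(1-\rho)^k=O(r/k)$. ∎

Together, Theorems 3 and 4 give
$$W_1(b,r)=\frac{br}{(\log r)^{1-o(1)}}\qquad\text{as }r\to\infty\text{ with }b\ge68\lceil\log r\rceil^3 .$$

## 4 Budgets for GTL Requirements

We now turn to Theorem 1(b). Its factor $r+1$ comes from rules that send unused joint actions to a default successor. These rules can be avoided.

**Theorem 5.** *Let $\psi_{end}(n)\in\Phi^+$ and $K=\max(1,|\Phi^-|)$. If some completion meets the task, then so does one with at most $(nK+1)\ell$ legal rules and at most $nKb$ next rules.*

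*Proof (Sketch).* Keep one violating play for each negative formula. Together these plays have at most $nK+1$ states and $nK$ transitions. If a state has $c$ retained successors, partition its legal joint actions into exactly $c$ product sets. One rule body describes each set, so each transition needs at most $b$ rules. ∎

This bound allows a separate rule for every atom at every step of every witness play. The next theorem shows that almost all of these rules can be necessary.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge2$, $K\ge1$, $nK\ge C$ and $b\ge C\log(nK)$. Fix $r$ players whose move domains have total size $\ell$ and admit at least $K$ joint actions. Then there is a task over these players, with $b$ base propositions, $\psi_{end}(n)\in\Phi^+$ and $|\Phi^-|=K$, such that:*

- *some completion meets the task;*
- *every completion that meets it has at least $(1-\varepsilon)nK(\ell-r)$ legal rules and at least $(1-\varepsilon)(n-1)Kb$ next rules.*

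*Proof (Sketch).* The formulas prescribe at most $K$ plays. Most of their states are *ordinary*: all moves are legal, and almost all propositions are true after the next step. The plays also visit a few *guard* states, where each player has only one legal move and almost all propositions are false after the next step. We arrange that every conjunction of $true$ literals that holds in two ordinary states also holds in some guard. Rules for almost all atoms can then serve only one ordinary state each. ∎

**Corollary 1.** *Suppose that $n\to\infty$, $b/\log(nK)\to\infty$ and $r=o(b+\ell)$, and that the move domains admit at least $K$ joint actions. Consider the tasks with these parameters that have $\psi_{end}(n)\in\Phi^+$ and are solvable with some budget. The least budget that suffices for all of them is $(1+o(1))\,nK(b+\ell)$.*

*Proof.* Theorem 5 gives the upper bound $nK(b+\ell)+\ell$. For each fixed $\varepsilon$, Theorem 6 with $G_L=G_N=\emptyset$ eventually gives the lower bound $(1-\varepsilon)(n-1)K(b+\ell-r)$. ∎

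In particular, the corollary applies to games with a single player who has at least $K$ moves.

## 5 Conclusion

We have bounded from both sides the number of rules that a GDL repair may need. For admissible descriptions, well-formedness needs only $\Theta(b+r)$ rules in the worst case once two steps are allowed. With one step and $b\ge68\lceil\log r\rceil^3$, the budget of He et al. can be lowered by a factor $(\log r)^{1-o(1)}$ but not by more than $O(\log r)$. For GTL requirements, we have found the leading constant in the regime of Corollary 1.

Like Theorem 1, our budgets guarantee that a repair exists. A larger budget may still admit a cheaper one. The bounds for horizon one are asymptotic and matter only for many players, whereas Theorems 2 and 5 have small constants and can be used directly to choose $|G_E|$.

We have not closed the $\log\log r$ gap between Theorems 3 and 4. Their proofs suggest a question that does not mention games. Given $r$ strings of length $b$, how many terms in total do $b$ DNFs need, in the worst case, to generate exactly these strings as their inputs vary?

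## A Proofs of Theorems

### Proof of Theorem 2

(Lower bound) Let $S_0=\emptyset$, give each player two moves, and let $\beta$ be the only terminal state, winning for everyone. A well-formed completion needs a legal rule for each player and a next rule for each base proposition.

(Upper bound) It suffices to build a 2-well-formed completion. For $r\le2$, Theorem 1(a) gives size at most $2b+2r$. Let $r\ge3$ and $m=\lceil r/2\rceil$, so that $m\ge2$ and $2m-1\le r$.

Assign the $2m-1$ bits $z,x_1,\dots,x_m,y_2,\dots,y_{m-1}$ to distinct players. Each of these players has two moves that are always legal, and the move played is the value of its bit. A remaining player, if there is one, has one move that is always legal. This takes at most $2r$ legal rules. We write conditions on bits in place of the corresponding $does$ literals.

Let $y_1$ stand for $x_1$ and $y_m$ for the constant 1. Call a legal joint action *regular* if it satisfies the integer equations
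$$y_j=y_{j-1}+x_j\qquad(2\le j\le m).\tag{2}$$
These say that exactly one $x_j$ is 1 and that $y_j=x_1+\dots+x_j$ for all $j$. So there are exactly $2m$ regular actions $A_{c,j}$, where $z=c$ and $x_j=1$. Since $2m\ge r$, we can assign to each $A_{c,j}$ a state $T_{c,j}\in\{T_1,\dots,T_r\}$ so that all of these states are used.

The $j$-th equation fails exactly when $(y_{j-1},x_j,y_j)$ matches one of the four patterns $001$, $11{*}$, $1{*}0$ and ${*}10$. Hence the irregular actions form a union of at most $4(m-1)$ subcubes.

Fix $g\in\beta$. Let $\lambda$ be the literal $true(g)$ if $g\notin S_0$, and $not\ true(g)$ otherwise. We use the following next rules.

1. For each $f\ne g$ and $c\in\{0,1\}$: $\ next(f)\ \text{:-}\ is(S_0),\ z=c,\ \{x_j=0\mid f\notin T_{c,j}\}$.
2. For each $(c,j)$ with $g\in T_{c,j}$: a rule for $next(g)$ that fires exactly in $S_0$ under $A_{c,j}$.
3. If $g\notin S_0$, for each of the subcubes of irregular actions: a rule for $next(g)$ that fires exactly in $S_0$ on that subcube.
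4. For each $f\in T_1$: $\ next(f)\ \text{:-}\ \lambda$.

Rules of type 4 do not fire in $S_0$. The action $A_{c,j}$ therefore leads from $S_0$ to $T_{c,j}$, and every player can win.

An irregular action leads from $S_0$ to a state $S$ that contains $g$ if and only if $g\notin S_0$. Thus $S\ne S_0$ and $\lambda$ holds in $S$. If $S$ is not terminal, then exactly the rules of type 4 fire in it, and its successor is $T_1$. Every play therefore terminates within two steps.

The number of next rules is at most $2(b-1)+2m+4(m-1)+b=3b+6m-6\le3b+3r$. ∎

### Proof of Theorem 4

Put $m=\lceil\log r\rceil$ and $k=\lfloor\log_m r\rfloor-2$. For large $r$ we have $k\ge1$ and $m^{k+2}\le r$. Let $a$ be the least integer with $2^am^k\ge r$, so that $2^am^k<2r$. We have $a+km=O(\log^2r)$, which is at most $r$ for large $r$.

Choose $a$ *address* players and $k$ disjoint *blocks* of $m$ further players. Give each of them two moves that are always legal, and give every other player one. This takes at most $2r$ legal rules.

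Call a block *valid* in a joint action if exactly one of its bits is 1. Call the action *regular* if all blocks are valid. Let $H_j$ be the set of actions whose first invalid block is the $j$-th.

Label the $2^am^k$ regular actions with $1,\dots,r$, using each label once or twice. Choose $h_1,\dots,h_k\in\{1,\dots,r\}$ uniformly and independently, and label all of $H_j$ with $h_j$. If every action with label $i$ leads from $S_0$ to $T_i$, the game is 1-well-formed.

Fix $f\in\beta$ and let $I=\{i\mid f\in T_i\}$. We write the set $Y_f$ of actions with a label in $I$ as a union of subcubes. Each subcube gives one rule for $next(f)$, with $is(S_0)$ added to its body. These rules produce the required successors.

(Case 1: no $h_j$ is in $I$) Then $Y_f$ consists of at most $2|I|$ regular actions, and we use one subcube for each.

(Case 2: some $h_j$ is in $I$) Fix such a $j$. We first cover the irregular actions in $Y_f$. Each $H_i$ is a union of $m^{i-1}\big(1+\binom m2\big)\le m^{i+1}$ subcubes: fix valid values for the first $i-1$ blocks, and in block $i$ fix either all bits to 0 or two chosen bits to 1. All sets $H_i$ with $h_i\in I$ are therefore covered, inside $Y_f$, by at most
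$$\sum_{i=1}^km^{i+1}\le2m^{k+1}\le 2r/m$$
subcubes.

To cover the regular actions, consider each setting $\sigma$ of the address bits and of valid values for the blocks other than $j$. There are $2^am^{k-1}<2r/m$ such settings. Let $A_{\sigma,t}$ be the regular action that extends $\sigma$ and has its 1 at position $t$ of block $j$. Let $Q_\sigma$ be the subcube that fixes $\sigma$ and sets position $t$ of block $j$ to 0 whenever the label of $A_{\sigma,t}$ is not in $I$.

The regular actions in $Q_\sigma$ are exactly the $A_{\sigma,t}$ with a label in $I$. Every other action in $Q_\sigma$ has $j$ as its only invalid block, so its label is $h_j\in I$. Hence $Q_\sigma\subseteq Y_f$, and these subcubes cover all regular actions in $Y_f$. Case 2 thus needs at most $4r/m$ rules in total.

(Expected size) With $\rho=|I|/r$, Case 1 has probability $(1-\rho)^k$. Since $\rho e^{-\rho k}\le1/(ek)$, the expected number of rules for $f$ is at most
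$$2r\rho(1-\rho)^k+\frac{4r}m\ \le\ \frac{2r}{ek}+\frac{4r}m\ =\ \Big(\frac2e+o(1)\Big)\frac{r\log\log r}{\log r}.$$
Here we used $k=(1-o(1))\log r/\log\log r$, and the $o(1)$ term depends only on $r$. As $2/e<1$, summing over $f$ shows that, for large $r$, some choice of $h_1,\dots,h_k$ needs at most $br\log\log r/\log r$ next rules. ∎

### Proof of Theorem 5

The following construction is also used for Theorem 6.

**Lemma 2.** *Let $(V,E)$ be a directed graph on a set of states containing $S_0$. Let sets $\Lambda(S,p)\subseteq\gamma(p)$ be given for all $S\in V$ and all players $p$. Suppose that:*

- *every state $S$ with $c\ge1$ successors is non-terminal and satisfies $\prod_p|\Lambda(S,p)|\ge c$;*
- *every state $S$ without successors is terminal or has $\Lambda(S,p)=\emptyset$ for some $p$.*

*Then there is a completion with at most $|V|\ell$ legal rules and $|E|b$ next rules whose legal moves on $V$ are given by $\Lambda$ and whose plays are exactly the maximal paths from $S_0$.*

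*Proof.* Use the rule $legal(p,a)\ \text{:-}\ is(S)$ for all $S\in V$, all $p$ and all $a\in\Lambda(S,p)$.

Call a product $X=\prod_pX_p$ of nonempty sets $X_p\subseteq\gamma(p)$ a *box*. The body $in(X)=\{not\ does(p,a)\mid a\in\gamma(p)\setminus X_p\}$ holds exactly for the joint actions in $X$. A box with at least two elements splits into two boxes. By repeated splitting, a box with at least $c$ elements can be partitioned into exactly $c$ boxes.

For each state $S$ with successors, partition $\prod_p\Lambda(S,p)$ into boxes $X_{S,S'}$, one for each successor $S'$. For every $f\in S'$, add the rule
$$next(f)\ \text{:-}\ is(S),\ in(X_{S,S'}).$$
Each legal joint action in $S$ lies in exactly one box $X_{S,S'}$ and leads to $S'$. Each successor is reached, since boxes are nonempty. A play stops precisely at the states without successors. ∎

Let $G'$ be a completion that meets the task. For each formula in $\Phi^-$, choose a play of $G'$ that violates it. If $\Phi^-$ is empty, choose any one play. Since $G'\models_t\psi_{end}(n)$, these plays have at most $n$ steps each. Let $V$ be the set of their states and $E$ the set of their transitions. Then $|V|\le nK+1$ and $|E|\le nK$.

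Let $\Lambda$ list the legal moves of $G'$. Distinct successors of a state arise from distinct legal joint actions, and a state without successors in $(V,E)$ is the end of a play of $G'$. So Lemma 2 applies and yields a completion $G''$ of the claimed size.

Every play of $G''$ is a play of $G'$, and every chosen play is a play of $G''$. On $V$, the two completions agree on all GTL atoms, because they have the same legal moves and the same $G_R$. Hence $G''$ satisfies all formulas in $\Phi^+$ and violates all formulas in $\Phi^-$. ∎

### Proof of Theorem 6

Let $q=\lceil9/\varepsilon\rceil\ge10$, $C=9q^3$ and $M=nK(q-1)/(q+2)$. Then $M\ge q$.

(Parameters) Let $w\ge1$ be the largest integer with $\binom{qw}w\le M$. Let $k$ be the largest integer with $\binom kw\le M$, so that $k\ge qw$. Put $g=\binom kw$ and $h=\binom k{w-1}$. We claim that
$$g+3h\le nK,\qquad g\ge(1-4/q)\,nK,\qquad k\le b/q.\tag{3}$$

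First, $h/g=w/(k-w+1)\le1/(q-1)$. Hence $g+3h\le M(q+2)/(q-1)=nK$.

Second, $M<\binom{k+1}w=g(k+1)/(k+1-w)$. Hence $g>(1-1/q)M\ge(1-1/q)(1-3/q)nK\ge(1-4/q)nK$.

Third, the maximality of $w$ gives
$$(k/w)^w\le g\le M<\binom{q(w+1)}{w+1}\le(eq)^{w+1}\le(eq)^{2w},$$
so $k\le9q^2w$. Also $2^w\le\binom{qw}w\le nK$. Therefore $k\le9q^2\log(nK)\le b/q$.

(States) Split $\beta$ into a set $D$ of $k$ propositions and a set $Z$ of $b-k$ propositions. We use the following pairwise distinct states:

- the initial state $S_0=D$;
- the $g$ *ordinary* states $U\cup Z$, for $U\subseteq D$ with $|U|=w$;
- the $h$ *guards* $U\cup Z$, for $U\subseteq D$ with $|U|=w-1$;
- for each guard $U\cup Z$, its *shadow* $U$.

Let $U\cup Z$ and $U'\cup Z$ be distinct ordinary states, and take $u\in U\setminus U'$. The guard $(U\setminus\{u\})\cup Z$ agrees with both states on every proposition on which they agree with each other. This proves:

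> (∗) A conjunction of $true$ literals that holds in two distinct ordinary states holds in some guard.

(Plays) List all guards, each followed immediately by its shadow, and then all ordinary states. Cut this list greedily into consecutive segments of at most $n$ states, never separating a guard from its shadow. This is possible since $n\ge2$.

Let $K'$ be the number of segments. Every segment but the last has $n$ states, or has $n-1$ states and is followed by a guard. Hence $n(K'-1)-h<g+2h$, and (3) gives $K'\le K$.

Let $\pi_j=(S^j_0,\dots,S^j_{m_j})$ consist of $S_0$ followed by the $j$-th segment. In $G_R$, declare exactly the last states of the segments to be terminal. No guard is terminal.

Fix a move $a_p\in\gamma(p)$ for each player. Put $\Lambda(S,p)=\{a_p\}$ if $S$ is a guard, and $\Lambda(S,p)=\gamma(p)$ for all other states on the $\pi_j$.

(Requirements) Let $\delta(S)$ be the conjunction of $true$ and $legal$ literals which says that the current state is $S$ and that the legal moves are those given by $\Lambda(S,\cdot)$. Define
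$$\chi_j=\bigwedge_{i=0}^{m_j}\bigcirc^i\,\delta(S^j_i),\qquad\Phi^+=\Big\{\psi_{end}(n),\ \bigvee_{j=1}^{K'}\chi_j\Big\},\qquad\Phi^-=\{\neg\chi_1,\dots,\neg\chi_{K'}\}.$$
If $K'<K$, pad $\Phi^-$ to size $K$ with equivalent copies of $\neg\chi_1$ obtained by double negation.

A play satisfies $\chi_j$ if and only if it equals $\pi_j$ and has the legal moves prescribed by $\Lambda$. Indeed, if $\delta(S_i^j)$ holds at a position $i<m_j$, then the state is non-terminal and every player has a legal move, so the play continues. At position $m_j$ it stops.

Consequently, a completion meets the task if and only if its plays are exactly $\pi_1,\dots,\pi_{K'}$, with the prescribed legal moves. Lemma 2 provides such a completion: $S_0$ has $K'\le K$ successors and at least $K$ legal joint actions, and every other state has at most one successor.

(Legal rules) Take any completion that meets the task. For $a\in\gamma(p)\setminus\{a_p\}$, the move $a$ is legal for $p$ in all ordinary states and in no guard. By (∗), a rule with head $legal(p,a)$ fires in at most one ordinary state. By (3), the number of legal rules is therefore at least
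$$g(\ell-r)\ge(1-\varepsilon)\,nK(\ell-r).$$

(Next rules) The joint action $A=(a_p)_p$ is legal in all guards and all ordinary states. It leads from a guard to its shadow, which contains no proposition of $Z$. It leads from a non-terminal ordinary state to another ordinary state, which contains all of $Z$. There are at least $g-K$ non-terminal ordinary states.

Let $f\in Z$. Under $A$, no rule with head $next(f)$ fires in a guard. By (∗), each such rule then fires under $A$ in at most one ordinary state. So there are at least $g-K$ rules with this head.

Since $n\le2(n-1)$, inequality (3) gives $g-K\ge(1-8/q)(n-1)K$. The number of next rules is therefore at least
$$(b-k)(g-K)\ \ge\ (1-1/q)(1-8/q)(n-1)Kb\ \ge\ (1-\varepsilon)(n-1)Kb.\qquad∎$$
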